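# Entropy Variance and the Effective Number of Words

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the number of possible words is unknown or infinite, it is tempting to treat the exponential of the entropy as an effective number of words. We ask how many observations are needed to estimate the entropy to within $\epsilon$, given only that the entropy is at most $h$ and the entropy variance is at most $v$. We determine this number up to absolute constant factors, for every $v$, all large $h$, and all $\epsilon\le1$ that are not exponentially small. At fixed accuracy it rises from the birthday bound $e^{h/2}$, through $e^h/h$ at constant variance, to $e^{h+v/(8\epsilon)}/(v(h+v))$ at large variance. For fixed $h$ and $v$, the best possible error with $n$ observations is $v/(8\log(n\log^2n)-8h+O(1))$. The optimal estimators are built from an extrapolated Good-Turing coverage estimate. The entropy variance also separates the coverage adjusted estimator of Chao and Shen from the empirical plug-in estimator. At small variance the former is nearly optimal and can need exponentially fewer observations. At fixed variance and large $n$, its worst case error is more than twice that of the latter.

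## 1 Introduction

Information-theoretic analyses of spike trains, texts and species counts share one statistical step. A sample $X_1,\dots,X_n$ of "words" is drawn from an unknown distribution $P$ on a countable set, and the entropy of $P$ has to be estimated. Writing $\ell:=-\log P(X_1)$, the entropy and the *entropy variance* are

$$H:=\mathbb E\,\ell,\qquad V:=\operatorname{Var}\ell. \tag{1}$$

All logarithms are natural.

Vu, Yu and Kass [20] proved that the coverage adjusted estimator (CAE) of Chao and Shen [4] converges at rate $1/\log n$ whenever $V$ is finite. In their simulations they tabulate the pair $(H,V)$ for each standard model. When an estimator requires the number of words and that number is infinite, they supply the exponential of the entropy, noting that no theory supports this choice. They also find the CAE much better than the empirical plug-in estimator (MLE), although their rate does not tell the two apart.

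These observations lead to one question. *How does the number of observations needed to estimate the entropy depend on the entropy and the entropy variance?* Table 1 summarizes our answer at fixed accuracy. The number $e^h$ plays the role of an alphabet size when the variance is of order one, and it can be exponentially too large or too small otherwise.

| bound $v$ on the entropy variance | order of the number of observations needed |
|---|---|
| $v=O(h^2e^{-h/2})$ | $e^{h/2}$ |
| $v=e^{-\beta h}$, with $0<\beta<1/2$ fixed | $e^{(1-\beta)h}/h^3$ |
| $v$ of order one | $e^h/h$ |
| $v$ large | $e^{h+v/(8\epsilon)}/(v(h+v))$ |

Table 1: Special cases of Theorem 1, for entropy at most $h$ and fixed accuracy $\epsilon$.

Section 2 reviews earlier work. Section 3 defines the estimators and states the main result, and Section 4 compares the CAE and the MLE with the optimum. Proofs are in Appendix A.

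## 2 Background

Let $n_k$ be the number of occurrences of word $k$, and $f_j$ the number of words that occur exactly $j$ times. The MLE $\hat H$ is the entropy of the proportions $n_k/n$. The Good-Turing coverage estimate [7] is $\hat C:=1-f_1/n$, and when $\hat C>0$ the CAE is

$$\tilde H:=-\sum_{k:n_k>0}\frac{\tilde p_k\log\tilde p_k}{1-(1-\tilde p_k)^n},\qquad \tilde p_k:=\hat C\,\frac{n_k}{n}. \tag{2}$$

When there are at most $m$ words, the problem is well understood. Valiant and Valiant [18] showed that order $m/\log m$ observations are necessary and sufficient at fixed accuracy. Wu and Yang [21] and Jiao *et al.* [11] found the minimax rate, and Han *et al.* [9] added a bound on $H$ while keeping $m$ finite. A recurring conclusion is that an optimal estimator does with $n$ observations what the MLE does with about $n\log n$. Hao and Orlitsky [10] proved a version of this for each individual distribution.

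When $m$ is infinite there is no universal rate of convergence [1]. Wyner and Foster [22] identified $1/\log n$ as the first-order rate under finite entropy variance. The closest result to ours is due to Cohen *et al.* [6, Theorem 5]. They showed that if $\mathbb E\ell^2\le B$, the mean absolute error of the MLE is at most $2B/\log n+(1+\log n)/\sqrt n$. They also gave a minimax lower bound of $B/(36\log n)$ for a value of $B$ depending on $n$. Since $\mathbb E\ell^2=H^2+V$, their upper bound asks for more than $\exp(2(H^2+V)/\epsilon)$ observations.

A different line of work, going back to Ma [13] and taken up by Nemenman *et al.* [14], estimates entropy from coincidences with about $e^{H/2}$ observations. For uniform distributions, which are those with $V=0$, this is the classical birthday method; see also [2]. We know of no earlier result that connects this regime with the other two.

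Several of our tools are borrowed. Extrapolation of frequency counts to a larger sample is due to Good and Toulmin [8], and Orlitsky *et al.* [15] showed that it can reach a sample of order $n\log n$. Entropy was expressed as a weighted sum of coverage deficits by Zhang [23] and Chao *et al.* [5]. Lower bounds by moment matching were developed in [16, 19, 21]. Bounding an expected excess by a variance goes back to Scarf [17].

## 3 Theory

Throughout, the observations are i.i.d. and $p_k:=P(k)$. Let $\mathcal P(h,v)$ be the class of distributions on $\mathbb N$ with $H\le h$ and $V\le v$. Let $n^*(h,v,\epsilon)$ be the least $n$ for which some estimator, possibly randomized, is within $\epsilon$ of $H$ with probability at least $3/4$ for every $P\in\mathcal P(h,v)$. The letters $c$ and $K$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

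Section 3.1 explains why coverage measures entropy, Section 3.2 defines the estimators, and Section 3.3 gives the order of $n^*$.

### 3.1 Coverage as a Measure of Entropy

Suppose that $x:=ne^{-H}$ is small. If $P$ is uniform, the expected coverage is close to $x$, so $\log(n/\hat C)$ estimates $H$. The CAE is then essentially the same statistic.

**Proposition 1.** *We have $\operatorname{Var}\hat C\le4\,\mathbb E\hat C/n$. Whenever $\hat C>0$,*

$$(1-\hat C)\log(n/\hat C)\le\tilde H\le(1+\hat C)\log(n/\hat C). \tag{3}$$

If $P$ is not uniform, frequent words inflate the coverage. They cannot add more than their total probability, and by Chebyshev's inequality the words with $p_k\ge1/n$ have total probability at most $V/\log^2(1/x)$. This suggests an error of order $V/\Omega(x)$, where

$$\Omega(x):=x\log^2(e/x),\qquad 0<x\le1 .$$

The function $\Omega$ is nearly increasing: $\Omega(x')\ge(e/4)\,\Omega(x)$ for $x'\ge x$. So it pays to estimate the coverage of a sample larger than the one at hand.

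### 3.2 Extrapolated Coverage Estimators

We define the estimators for a sample whose size is Poisson with mean $t$. The counts $n_k$ are then independent Poisson variables with means $tp_k$. Such a sample can be extracted from $\lceil2t\rceil$ observations, except with probability at most $1/t$.

Let $\pi_j(\lambda):=e^{-\lambda}\lambda^j/j!$. For a function $\phi$ of $\lambda$, write $\phi[a]:=\phi(te^{-a})$. Primes will always denote derivatives in $a$. If $\phi=\sum_{j\ge0}g_j\pi_j$, then

$$\hat\phi:=\frac1t\sum_{j\ge1}j\,g_{j-1}f_j \tag{4}$$

is an unbiased estimate of $\sum_kp_k\phi(tp_k)=\mathbb E\,\phi[\ell]$. For a uniform distribution this equals $\phi[H]$.

Given an extrapolation factor $u\ge1$, put

$$F(\xi):=\Big(\frac{\sin\sqrt\xi}{\sqrt\xi}\Big)^6,\qquad M(\lambda):=e^{-\lambda}F(u\lambda)=:\sum_{j\ge0}b_j\pi_j(\lambda).$$

We apply (4) to three functions, the last of which has a further parameter $d\ge1$:

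$$C_u:=1-M,\qquad I(\lambda):=\int_0^\lambda C_u(w)\frac{dw}{w},\qquad G(\lambda):=I(\lambda)+\Big(\frac{d\,u\lambda}{20}-\log d\Big)M(\lambda). \tag{5}$$

The coefficients $g_j$ of $C_u$ are $1-b_j$. Those of $I$ are $\sum_{i=1}^j(1-b_i)/i$, as can be checked by differentiating. For $G$ we add $d\,u\,j\,b_{j-1}/20-b_j\log d$ to the latter, with $b_{-1}:=0$. The statistic $\hat C_u$ imitates the coverage of a sample of size about $tu$.

Both estimators fit a uniform distribution to these statistics.

- The *low variance estimator* is the smallest $a\in[0,h]$ satisfying
$$|\hat C_u/C_u[a]-1|\le\eta\epsilon\quad\text{and}\quad|\hat I-I[a]|\le\eta\epsilon, \tag{6}$$
or 0 if there is none. Here $\eta$ is a small absolute constant.
- The *high variance estimator* is $\check H+v/(8d)$, where $\check H$ minimizes $|\hat G-G[a]|$ over $a\in[0,h]$.

The last term of $G$ trades one bias for another. Extrapolation alone accounts for words of probability down to $1/(tu)$, but the worst bias comes from words that are far rarer. There is therefore room for extra bias near $1/(tu)$. The last term uses this room to lower the cutoff to $1/(tud)$.

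### 3.3 Sample Complexity

**Theorem 1.** *There is an absolute constant $h_0$ with the following property. Let $h\ge h_0$, $v\ge0$ and $0<\epsilon\le1$. Put $y:=v/\epsilon$, and suppose that*

$$\log(1/\epsilon)\le\tfrac14\,(h+y/8). \tag{7}$$

*If $y\le1$, then*

$$n^*(h,v,\epsilon)\asymp\frac{e^{h/2}}{\epsilon}+\frac{s}{\log(2+\epsilon s^2e^{-h})},\qquad s:=\frac{y\,e^h}{\log^2(e/y)}, \tag{8}$$

*with $s:=0$ when $y=0$. The lower bound in (8) holds even for the subclass with $H\ge h-5$. If $y\ge1$, then*

$$n^*(h,v,\epsilon)\asymp\frac{e^{h+y/8}}{y\,(h+y)}. \tag{9}$$

Some restriction like (7) is needed. When $v=0$, order $he^h$ observations reveal every word and give $H$ exactly. Condition (7) does hold when $h$ and $v>0$ are fixed and $\epsilon$ is small, which is the setting of [20, 22].

**Corollary.** *Fix $h\ge h_0$ and $v>0$, and let $\epsilon_n:=\inf\{\epsilon:n^*(h,v,\epsilon)\le n\}$. Then as $n\to\infty$,*

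$$\epsilon_n=\frac{v}{8\,(\log n+2\log\log n-h+O(1))}, \tag{10}$$

*where the $O(1)$ term is eventually bounded by an absolute constant.*

*Proof.* Put $d=v/(8\epsilon)$. For large $d$, (9) gives $\log n^*=h+d-2\log d+O(1)$. Solve for $d$. ∎

Thus the relevant resolution in this class is $1/(n\log^2n)$. It is finer by a logarithmic factor than the resolution $1/(n\log n)$ of the finite alphabet theory.

## 4 Comparison of Estimators

The CAE requires no knowledge of $h$ or $v$. We examine it at the two ends of Table 1.

**Small Variance**

**Theorem 2.** *Suppose that $x:=ne^{-H}\le1$, and let*

$$\Delta:=\frac{e^{H/2}}{n}+\frac{V}{\Omega(x)}+x(1+H).$$

*If $\Delta\le c$, then with probability at least $3/4$ the CAE is defined and $|\tilde H-H|\le K\Delta$.*

Fix $\epsilon$, let $h\to\infty$ with $vh\to0$, and consider the distributions in $\mathcal P(h,v)$ with $H\ge h-5$. Take $n=\lceil A(e^{h/2}/\epsilon+s)\rceil$ for a large constant $A$. The first two terms of $\Delta$ are eventually at most $K\epsilon/A$, and the third tends to zero. So the CAE attains accuracy $\epsilon$ on this subclass with a sample that is within a factor $O(h)$ of the smallest possible.

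The MLE never exceeds $\log n$, so it needs at least $e^{h-6}$ observations. For example, when $v=e^{-h/4}$ the optimum is of order $e^{3h/4}/h^3$ and the CAE succeeds with order $e^{3h/4}/h^2$.

Counting pairs of equal observations does not have the same robustness. It estimates $-\log\sum_kp_k^2$, and one word of probability $v/h^2$ can bring this down to $2\log(h^2/v)$ while keeping $V\le v$. In the example, that is about half of the entropy.

**Fixed Variance**

**Proposition 2.** *Fix $h,v>0$. Uniformly over $\mathcal P(h,v)$,*

$$\mathbb E|\hat H-H|\le(1+o(1))\,\frac{v}{4\log n}.$$

*On the other hand, there are $P_n\in\mathcal P(h,v)$ under which $(\tilde H-H)\log n\to v/(e-1)$ in probability.*

In units of $v/\log n$, the worst case error is therefore $1/8$ for the best estimator, at most $1/4$ for the MLE, and at least $1/(e-1)\approx0.58$ for the CAE.

## 5 Conclusions

The entropy and the entropy variance together determine the worst case cost of estimating entropy, up to a constant factor. At fixed accuracy, estimation at the birthday scale is possible exactly when $v=O(h^2e^{-h/2})$. Coverage adjustment is nearly optimal for undersampled distributions of small variance, and it can overcorrect when the coverage is already close to one.

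The estimators of Section 3.2 use $h$, $v$ and $\epsilon$, and their constants have not been tuned for practical use. We have not treated dependent observations, errors larger than one, or accuracies beyond (7). It would also be useful to know how much of (8) and (9) can be attained when $h$ and $v$ are unknown.

## A Proofs

We first prove the results about the CAE. The following lemma is used for both theorems.

**Lemma 1.** *Let $\sigma>0$, and suppose that $|\phi[a]|$, $|\phi'[a]|$ and $|\phi''[a]|$ are at most $\min(1,\sigma e^{-a})$ for $a\ge0$. With $x:=\min(1,\sigma e^{-H})$,*

$$|\mathbb E\,\phi[\ell]-\phi[H]|\le KV/\log^2(e/x).$$

*Proof.* Let $z=\ell-H$ and $R=\phi[\ell]-\phi[H]-\phi'[H]z$. Since $\mathbb Ez=0$, it suffices to show that $|R|\le Kz^2/\log^2(e/x)$. We always have $|R|\le z^2/2$, which settles the case $x\ge1/e$.

Otherwise put $b=\log(1/x)>1$. If $z\ge-b/2$, then $|\phi''|\le e^{-b/2}$ between $H$ and $\ell$, so $|R|\le e^{-b/2}z^2$. If $z<-b/2$, then $|R|\le2+e^{-b}|z|$. Both bounds are at most $Kz^2/b^2$. ∎

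**Proof of Proposition 1.** The number of observations that are not singletons is $n\hat C$. Deleting $X_i$ changes this number by at most 2, and leaves it unchanged if $X_i$ is a singleton. The Efron-Stein inequality [3, Section 3.1] bounds the variance by the expected sum of the squared changes. Hence $\operatorname{Var}(n\hat C)\le4\,\mathbb E(n\hat C)$.

For an observed word put $w=n\tilde p_k=\hat Cn_k$. Since $w/(1+w)\le1-(1-\tilde p_k)^n\le w$,

$$\frac1n\le\frac{\tilde p_k}{1-(1-\tilde p_k)^n}\le\frac{1+\hat Cn_k}{n}. \tag{11}$$

These weights sum to at most $1+\hat C$, and those of the singletons sum to at least $1-\hat C$. Also $0\le-\log\tilde p_k\le\log(n/\hat C)$, with equality on the right for singletons. This gives (3). ∎

**Proof of Theorem 2.** We have $\mathbb E\hat C=\mathbb E\,\phi[\ell]$ with $\phi[a]=1-(1-e^{-a})^{n-1}$. If $B$ is binomial with parameters $n-1$ and $e^{-a}$, then

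$$\phi=\mathbb P(B\ge1),\qquad\phi'=-\mathbb P(B=1),\qquad\phi''=\mathbb P(B=1)-2\,\mathbb P(B=2).$$

So Lemma 1 applies to $\phi/2$ with $\sigma=n$. Since $\phi[H]=x(1+O(x+1/n))$, it gives $\mathbb E\hat C=x(1+O(\Delta))$.

By Proposition 1, the standard deviation of $\hat C/x$ is at most $K/\sqrt{nx}=Ke^{H/2}/n$. Hence $\hat C=x(1+O(\Delta))$ with probability at least $3/4$. On this event $\log(n/\hat C)=H+O(\Delta)$ and $\hat C\log(n/\hat C)\le Kx(1+H)$. Now apply (3). ∎

**Proof of Proposition 2.** Let $B_k$ be binomial with parameters $n-1$ and $p_k$. By size biasing and Jensen's inequality,

$$0\le H-\mathbb E\hat H=\sum_kp_k\,\mathbb E\log\frac{1+B_k}{np_k}\le\mathbb E\log(1+e^{\ell}/n).$$

Put $d=\log n-h$ and $z=\ell-H$. Separate the cases $z\le d/2$ and $z>d/2$, and use $(z-d)_+\le z^2/(4d)$. This gives

$$\log(1+e^\ell/n)\le e^{-d/2}+\frac{4z^2}{d^2}+\frac{z^2}{4d}.$$

Since $\operatorname{Var}\hat H=O(\log^2n/n)$ uniformly in $P$ [1], the first claim follows.

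For the second, put $q=1/(n\log n)$. Let $P_n$ have $\lfloor v/(q\log^2q)\rfloor$ rare words of probability $q$, with total probability $\rho\sim v/\log^2n$, and one further word. Then $V\le\rho\log^2q\le v$ and $H\sim\rho\log n\to0$.

There are $(1+o_P(1))n\rho$ observations of rare words, and the expected number of these that are not singletons is at most $n\rho\cdot nq=o(n\rho)$. So $f_1=(1+o_P(1))n\rho$ and $\hat C=1-O_P(\rho)$. In (2), the frequent word contributes $O_P(\rho)$. By (11), the repeated rare words contribute $o_P(\rho\log n)$. The singletons contribute $(1+o_P(1))\,\rho\log n/(1-e^{-1})$. Subtracting $H$ proves the claim. ∎

### Upper bounds in Theorem 1

Write $\xi:=u\lambda=tue^{-a}$.

**Lemma 2.** *For $u\ge1$,*

$$0\le M\le\min(1,\xi^{-3}),\qquad c\min(1,\xi)\le C_u\le2\xi,\qquad|M'|,|M''|\le K\min(\xi,\xi^{-2}). \tag{12}$$

*If $\xi\le1$, then $M\ge1/8$ and $M'\ge c\xi$. For $t\ge3$ and an absolute constant $K_0\ge1$,*

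$$\operatorname{Var}\hat C_u\le\frac{Ku\,\mathbb E\,C_u[\ell]+e^{K_0u}\,\mathbb E\,(C_u[\ell]^2)}{t}, \tag{13}$$

$$\operatorname{Var}\hat I\le\frac{e^{K_0u}\log^2t}{t},\qquad\operatorname{Var}\hat G\le\frac{e^{K_0u}(d+\log t)^2}{t}. \tag{14}$$

*Proof.* The function $F$ is entire, satisfies $1-\xi\le F\le1$ for $\xi\ge0$, has strictly negative slope on $[0,1]$, and is bounded away from 1 on $[1,\infty)$. Also $e^{-1}F(1)>1/8$. Differentiation in $a$ is the operator $-\xi\,\partial/\partial\xi$. Applied once or twice to $F=\xi^{-3}\sin^6\sqrt\xi$, it gives $O(\min(\xi,\xi^{-2}))$. Applied once or twice to $e^{-\lambda}$, it gives $O(\min(1,\lambda))$, and the first derivative is positive. Since $\lambda\le\xi$, the claims about $M$ and $C_u$ follow.

Next, $F(\xi)=\mathbb E\cos(U\sqrt\xi)$, where $U$ is a sum of six independent uniform variables on $[-1,1]$. Therefore $b_0=1$, $b_1=-u$, and

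$$|b_j|\le\frac{j!\,(36u)^j}{(2j)!}\le\frac{(36u)^j}{j!},\qquad\sum_j(j+2)^2|b_j|\le e^{Ku}.$$

A word with count $N\sim\mathrm{Poisson}(\lambda)$ contributes $N(1-b_{N-1})$ to $t\hat C_u$. This vanishes for $N\le1$ and equals $2(1+u)$ for $N=2$. Its second moment is thus at most $8u^2\lambda^2+e^{Ku}\lambda^3$ when $\lambda\le1$. It differs from $N$ by at most $e^{Ku}$, so its variance is at most $e^{Ku}\lambda$ when $\lambda\ge1$. Treating $\xi\le1$ and $\xi>1$ separately and using (12), its variance is always at most $\lambda(KuC_u+e^{Ku}C_u^2)$. Summing over words gives (13).

For (14) we use the Poisson inequality $\operatorname{Var}f(N)\le\lambda\,\mathbb E(f(N+1)-f(N))^2$ [12], with $f(j)=jg_{j-1}$. The increments of $f$ are bounded in absolute value by $\log(1+j)+e^{Ku}$ for $I$, and by $\log(1+j)+de^{Ku}$ for $G$. Jensen's inequality gives $\mathbb E\log^2(e+N)\le\log^2(e+t)$. Summing over words completes the proof. ∎

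**Low variance.** We prove the upper bound in (8) for $y\le y_0$. The constants are chosen in the following order: $\eta$ small, then $A$ large, then $y_0$ small. By (7) we may assume that $\epsilon\ge e^{-h/3}$. Put

$$Q=\epsilon s^2e^{-h},\qquad t=A\Big(\frac{e^{h/2}}{\epsilon}+\frac{s}{\log(2+Q)}\Big),\qquad u=1+c_1\log(2+Q),$$

where $c_1=1/(40K_0)$. Let $Q_t=\epsilon t^2e^{-h}$. For large $A$,

$$Q_t\ge A^2\Big(1+\frac{Q}{\log^2(2+Q)}\Big)\ge A\sqrt{2+Q}.$$

Hence $e^{K_0u}\le KQ_t^{1/20}\le Kt^{1/10}$. Since also $t\ge A\epsilon^{-5/2}$,

$$\frac{e^{K_0u}\log^2t}{t}\le\frac{K\epsilon^2}{A^{4/5}},\qquad\frac{e^{K_0u}}{Q_t}\le\frac KA,\qquad\frac{e^h}{t^2}\le\frac{\epsilon^2}{A^2}. \tag{15}$$

We first show that $a=H$ satisfies (6) with probability at least $0.9$. Let $x=\min(1,tue^{-H})$, so that $C_u[H]\asymp x$. Choose $y_0$ with $\log^2(e/y_0)\ge c_1A$. If $y>0$, then $x_0:=c_1Ase^{-h}$ satisfies $x_0\le y$ and $x_0\le x$. It follows that $\Omega(x)\ge c\,\Omega(x_0)\ge cAy$. Lemma 1, applied to constant multiples of $C_u$ and $C_u^2$, now gives

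$$|\mathbb E\,C_u[\ell]-C_u[H]|\le K\epsilon x/A,\qquad\mathbb E\,(C_u[\ell]^2)\le Kx^2+K\epsilon x/A.$$

These bounds are trivial if $y=0$. By (13), (15) and $1/x\le1+e^h/(tu)$,

$$\frac{\operatorname{Var}\hat C_u}{x^2}\le K\Big(\frac{e^{K_0u}}{t}+\frac{e^h}{t^2}+\frac{e^{K_0u}\epsilon^2}{Q_t}\Big)\le\frac{K\epsilon^2}{A^{4/5}}.$$

The last bound also holds for $\operatorname{Var}\hat I$. Moreover $I''=M'$ is bounded, so $|\mathbb E\,I[\ell]-I[H]|\le Kv\le Ky_0\epsilon$. The claim follows from Chebyshev's inequality.

Now suppose that $a_1<a_2$ both satisfy (6). Then $\log C_u$ and $I$ each change by at most $4\eta\epsilon$ between $a_1$ and $a_2$. If $\xi\le1$ at $a_1$, Lemma 2 gives $(\log C_u)'\le-c$ on $[a_1,\infty)$. Otherwise $I'=-C_u\le-c$ on $[a_1,a_1+1]$, and $I$ is decreasing everywhere. In both cases $c\min(1,a_2-a_1)\le4\eta\epsilon$. For small $\eta$ this forces $a_2-a_1<\epsilon$. Hence $n^*\le\lceil2t\rceil$.

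**High variance.** Let $A$ be a new large constant, and put

$$d=y/8+A,\qquad L=h+d,\qquad u=L/(4K_0),\qquad t=e^L/(ud).$$

We show that $n^*\le\lceil2t\rceil$. This proves the upper bound in (9). It also covers $y_0\le y\le1$, where $t\asymp e^h/h$ and the right side of (8) is at least $ce^h/h$. The constants $K$ below do not depend on $A$.

Here $\xi=e^{L-a}/d$. Let $r_0(\lambda)=\int_\lambda^\infty M(w)\,dw/w$. Then $I-\log\lambda-r_0$ is constant, so

$$G[a]=\text{constant}-a+r[a],\qquad r:=r_0+(d\xi/20-\log d)M.$$

By (12), $0\le r_0\le\xi^{-3}$ when $\xi\ge1$, and $|r_0-\log(1/\xi)|\le2$ when $\xi\le1$. For large $d$, Lemma 2 yields four bounds.

1. If $\xi\ge1$, then $|r|,|r'|,|r''|\le Kd/\xi$.
2. Everywhere $r\ge-K$. Indeed $r\ge0$ when $\xi\ge1$, and $r\ge-\log(d\xi)+d\xi/160-2$ when $\xi\le1$.
3. If $\xi\le1/d$, then $M\ge1-2/d$, so $r\le-\log(d\xi)+3=a-L+3$.
4. If $\xi\ge1/d$, then $r\le\log d+2+d/20\le d/16$, because $\xi M\le1$.

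Let $z=\ell-H$ and $R=r[\ell]-r[H]-r'[H]z$. If $z\le d/2$, then $\xi\ge e^{d/2}/d$ between $H$ and $\ell$, and the first bound gives $|R|\le Kz^2/d^2$. If $z>d/2$, the first bound gives $|r[H]+r'[H]z|\le Kz^2/d^2$, and the other three give

$$-K\le r[\ell]\le\max(z-d+3,\;d/16)\le\frac{z^2}{4d}+3.$$

In both cases $-Kz^2/d^2\le R\le z^2/(4d)+Kz^2/d^2$. Taking expectations and using $v\le8\epsilon d$,

$$-\frac{K\epsilon}{d}\le\mathbb E\hat G-G[H]\le\frac v{4d}+\frac{K\epsilon}{d}. \tag{16}$$

Condition (7) gives $\epsilon\ge e^{-L/4}$. By (14), $(d/\epsilon)^2\operatorname{Var}\hat G\le KL^6e^{-L/4}$. So for large $h_0$ we have $|\hat G-\mathbb E\hat G|\le\epsilon/d$ with probability at least $0.9$.

On $[0,h]$ we have $\xi\ge e^d/d$, so the slope of $G$ is within $1/d$ of $-1$. Therefore $H-\check H=\vartheta\,(\hat G-G[H])$ for some $\vartheta\in[0,1+2/d]$. By (16), with probability at least $0.9$,

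$$\Big|\check H+\frac v{8d}-H\Big|\le\frac v{8d}+\frac{K\epsilon}d=\epsilon\,\frac{d-A+K}{d}.$$

This is at most $\epsilon$ once $A\ge K$. ∎

### Lower bounds in Theorem 1

We compare two random distributions. Fix $t>0$, a finite and possibly empty list of words with given weights, and a finite measure $\mu$ on $(0,\infty)$ with finite support. For each atom $\lambda$ of $\mu$, independently add a Poisson number of words of weight $\lambda/t$, with mean $t\mu\{\lambda\}/\lambda$. Let $q_k$ denote all the weights, and put $W=\sum_kq_k$ and $P=q/W$.

For any reference level $b$, let $z_k=-\log q_k-b$, $Y=\sum_kq_kz_k$ and $Z=\sum_kq_kz_k^2$. Then

$$H(P)=b+\log W+Y/W,\qquad V(P)\le Z/W. \tag{17}$$

The sum of $q_kg(z_k)$ over the added words has mean $\int g(z)\,d\mu$ and variance $\int(\lambda/t)g(z)^2d\mu$, where $z=\log(t/\lambda)-b$. Define

$$\Phi_j(\mu):=\frac tj\int\pi_{j-1}\,d\mu,\qquad D(\mu_0,\mu_1):=\sum_{j\ge1}\Big(\sqrt{\Phi_j(\mu_0)}-\sqrt{\Phi_j(\mu_1)}\Big)^2.$$

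**Lemma 3.** *Let $P_0,P_1$ be built from $\mu_0,\mu_1$ and the same list, with $t\ge200$ and $D(\mu_0,\mu_1)\le1/100$. Let $\mathcal P$ be a class closed under relabeling, and let $a$ be a number. Suppose that for each $i$, with probability at least $0.9$,*

$$W_i\ge1/2,\qquad P_i\in\mathcal P,\qquad(-1)^i(H(P_i)-a)>\epsilon .$$

*Then no estimator using at most $t/4$ observations is within $\epsilon$ of $H$ with probability $3/4$ throughout $\mathcal P$.*

*Proof.* Observe each word a Poisson$(tq_k)$ number of times, and put the observations in random order. Given the weights, this is an i.i.d. sample from $P_i$ of size Poisson$(tW_i)$. Give the words independent uniform labels from a finite set, so large that two labels coincide with probability at most $0.01$. Given the frequency counts of the words, the labeled sample has the same law for both $i$.

By Poisson thinning, the frequency counts of the added words are independent Poisson variables with means $\Phi_j(\mu_i)$. The Hellinger affinity of these two laws is $e^{-D/2}$. So the two samples are within total variation distance $\sqrt D\le0.1$, and the two error probabilities of any test sum to at least $0.9$.

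If $W_i\ge1/2$, the sample has fewer than $t/4$ observations with probability at most $8/t\le0.04$. Comparing an accurate estimator with $a$ would therefore give a test with each error probability at most $0.25+0.1+0.01+0.04=0.4$. This is a contradiction. ∎

The next lemma hides a change in the probability of many rare words behind a small mass of more frequent ones.

**Lemma 4.** *Let $J\ge1$ be an integer, $\tau=1/(6J)$, $0<\lambda_0<\lambda_1\le\tau/2$ and $\theta=(\lambda_1-\lambda_0)/\tau$. There are positive measures $\alpha_0$ on $\{j^2\tau:1\le j\le J\}$, and $\alpha_1$ on this set together with $\lambda_1$, with the following properties. They have the same total mass, which is at most $7\theta$. Each puts mass at most $4\theta/j^2$ at $j^2\tau$. The measures $\nu_i:=\delta_{\lambda_i}+\alpha_i$ satisfy*

$$D(\nu_0,\nu_1)\le t(\lambda_1-\lambda_0)e^{-J}.$$

*Proof.* Let $\omega$ be the signed measure representing the divided difference at the nodes $\lambda_0,\lambda_1,\tau,4\tau,\dots,J^2\tau$, scaled to have mass 1 at $\lambda_0$. Its total mass is zero, and

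$$\omega\{\lambda_1\}=-\prod_{j=1}^J\frac{j^2\tau-\lambda_0}{j^2\tau-\lambda_1}\le-1.$$

At the other nodes,

$$|\omega\{j^2\tau\}|\le\frac{\lambda_1-\lambda_0}{j^2\tau-\lambda_1}\prod_{l\le J,\;l\ne j}\frac{l^2}{|l^2-j^2|}\le\frac{2\theta}{j^2}\cdot\frac{2\,(J!)^2}{(J-j)!\,(J+j)!}\le\frac{4\theta}{j^2}.$$

Let $\nu_0$ and $\nu_1$ be the positive and negative parts of $\omega$. This gives the claims about $\alpha_0$ and $\alpha_1$.

The scaling factor is at most $(\lambda_1-\lambda_0)(J!)^2\tau^J$ in absolute value. By the Hermite-Genocchi formula, the divided difference of a function is an average of its $(J+1)$st derivative divided by $(J+1)!$, under a probability measure depending only on the nodes. Since $\partial_\lambda\pi_l=\pi_{l-1}-\pi_l$, we have $\sum_l|\partial_\lambda^{J+1}\pi_l|\le2^{J+1}$. Hence

$$D(\nu_0,\nu_1)\le t\sum_{l\ge0}\Big|\int\pi_l\,d\omega\Big|\le t(\lambda_1-\lambda_0)\frac{(J!)^2\tau^J2^{J+1}}{(J+1)!}\le t(\lambda_1-\lambda_0)(2\tau J)^J .$$

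Finally $2\tau J=1/3<1/e$. ∎

**Low variance.** In this part we assume only that $y\le1$, $e^{-h/3}\le\epsilon\le1$ and $h\ge h_0$. The list of fixed words is empty. Put

$$a_0=h-1,\qquad a_1=h-1-3\epsilon,\qquad\lambda_i=te^{-a_i},$$

and use the reference level $a_i$ for $P_i$. We will check that, with probability at least $0.9$,

$$W_i\ge1/2,\qquad V(P_i)\le v,\qquad|H(P_i)-a_i|<\epsilon/2. \tag{18}$$

These events place $H(P_i)$ in $[h-5,h]$ and give the separation required by Lemma 3. Let $c_2$ be a small absolute constant.

For the first term of (8), take $t=c_2e^{h/2}/\epsilon$ and $\mu_i=\delta_{\lambda_i}$. Then $Y_i=Z_i=0$, and $W_i$ has mean 1 and standard deviation at most $e^{2-h/2}\le e^{2-h/6}\epsilon$. So (18) holds for large $h_0$.

The derivative of $\sqrt{\Phi_j(\delta_\lambda)}$ in $\log\lambda$ is $\frac12(j-1-\lambda)\sqrt{\Phi_j(\delta_\lambda)}$. The squares of these derivatives sum to at most $t\lambda/4$. Hence $D\le9\epsilon^2t\lambda_1/4\le Kc_2^2$, and Lemma 3 gives $n^*>t/4$.

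For the second term suppose that $y>0$. With $Q=\epsilon s^2e^{-h}$, take $J=\lceil\log(2+Q)\rceil$ and $t=c_2s/J$. If $t<200$, the first bound already suffices. Otherwise put

$$x:=\frac{\lambda_0}{\tau}=\frac{6e\,c_2\,y}{\log^2(e/y)}.$$

For small $c_2$, Lemma 4 applies with $\theta\le20\epsilon x$. Take $\mu_i=\nu_i$. Then $D\le K\epsilon t^2e^{-h}e^{-J}\le Kc_2^2$.

At the atom $j^2\tau$ we have $\log2\le|z|\le\log(j^2/x)$, and at $\lambda_i$ we have $z=0$. Since $\log(e/x)\le K\log(1/c_2)\log(e/y)$,

$$\mathbb EZ_i\le\sum_j\frac{4\theta}{j^2}\log^2(j^2/x)\le K\epsilon\,\Omega(x)\le Kc_2\log^2(1/c_2)\,v.$$

Also $\mathbb E|Y_i|\le2\,\mathbb EZ_i$ and $\mathbb E|W_i-1|\le e^{2-h/2}+7\theta$. As $v\le\epsilon$, Markov's inequality and (17) give (18) when $c_2$ is small and $h_0$ is large. So again $n^*>t/4$, which completes the proof of (8).

**High variance.** Let $y_1$ be a large absolute constant. If $1\le y\le y_1$, then (7) gives $\epsilon\ge e^{-h/3}$ for large $h_0$. The previous part then shows that $n^*(h,v,\epsilon)\ge n^*(h,\epsilon,\epsilon)\ge ce^h/h$, as required.

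Now let $y\ge y_1$. With a constant $A$ to be chosen, put

$$d=y/8,\qquad J=\lceil h+d\rceil,\qquad m_0=\lfloor e^{h-6}\rfloor,\qquad t=\frac{m_0e^{d-A}}{6Jd}.$$

The fixed list consists of $m_0$ words of weight $1/m_0$, and the reference level is $\log m_0$. Apply Lemma 4 with $\lambda_1=\tau/d$ and $\lambda_0=e^{-d-A}\lambda_1$, so that $\theta\le1/d$.

We have $z=2d$ at $\lambda_0$ and $z=d-A$ at $\lambda_1$. Once $d\ge A+\log d$, we also have $|z|\le d+2\log j$ at $j^2\tau$. Thus, for a constant $K_1\ge1$ that does not depend on $A$,

$$\int|z|\,d\alpha_i\le K_1,\qquad\int z^2\,d\alpha_i\le K_1d.$$

Set $A=3K_1+8$, $\rho=2\epsilon/(d+K_1)$ and $\mu_i=\rho\nu_i$. Since $t\le e^J$, we have $D(\mu_0,\mu_1)\le\rho\le1/100$ for large $y_1$. Since $v=8\epsilon d$,

$$\mathbb EZ_i\le\rho(4d^2+K_1d)\le v-\epsilon,\qquad|\mathbb EY_i|\le\rho(2d+K_1)\le4.$$

Both $W_i$ are at least 1, and they have a common mean $\bar W\le1+2\rho$. Therefore, for large $y_1$,

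$$\frac{\mathbb EY_0-\mathbb EY_1}{\bar W}\ge\frac{\rho\,(d+A-2K_1)}{1+2\rho}\ge2\epsilon\,\frac{d+K_1+8}{d+K_1+4}\ge2\epsilon+\frac{4\epsilon}d. \tag{19}$$

It remains to control the fluctuations. Every atom has $\lambda\le J$ and $|z|\le3J$, so the variances of $W_i$, $Y_i$ and $Z_i$ are at most $KJ^5/t$. We have $t\ge ce^J/J^2$, and (7) gives $\epsilon\ge e^{-J/4}$. These variances are therefore at most $KJ^9e^{-J/2}(\epsilon/d)^2$.

For large $h_0$, Chebyshev's inequality and (17) show that, with probability at least $0.9$, $V(P_i)\le v$ and $H(P_i)$ is within $\epsilon/d$ of

$$\log m_0+\log\bar W+\mathbb EY_i/\bar W .$$

In particular $H(P_i)\le h$. By (19), Lemma 3 applies with $a$ midway between these two values. Hence $n^*>t/4$, and $t\asymp e^{h+y/8}/(y(h+y))$. This proves the lower bound in (9) and completes the proof of Theorem 1. ∎
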